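\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{dsfont}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Phase retrieval for an unknown number of intervals]{Phase Retrieval for an
Unknown Number of Intervals: A Doubly Exponential Lower Bound on the Number of
Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

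\begin{abstract}
We ask how many intensity measurements are needed to determine
$|\widehat{\one_\Omega}|$ for every union $\Omega\subset(-1,1)$ of $m$ intervals,
when the competing sets in $(-1,1)$ may have any finite number of intervals. A
measurement is the integral of the covariogram against an even real-analytic
function chosen in advance. Samples and Taylor coefficients of
$|\widehat{\one_\Omega}|^2$ are examples. For $m\le 2$, we show that the minimal
number is exactly $2m$. For $m\ge 22^3$, we prove that it exceeds
\[
2^{2^{\lfloor m^{1/3}/11\rfloor}}.
\]
In fact, any family of at most this many measurements fails on a nonempty open set
of unions of $m$ intervals. For comparison, $2m+1$ real measurements suffice when
phases are available, and $O(m^2)$ intensity measurements suffice when the
competitor is known to have at most $m$ intervals.

We also show that finitely many Taylor coefficients, or finitely many oversampled
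equispaced intensities, suffice under a positive lower bound on the lengths and
gaps of $\Omega$. Without such a bound, we leave open whether the minimal number is
finite for $m\ge3$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Fourier phase retrieval from finite data}

Let $\Omega\subset\R$ be a finite union of bounded intervals. Xia and Xu \cite{XX}
studied whether $|\widehat{\one_\Omega}|$ determines $\Omega$ up to translation and
reflection. They proved that it does for one or two intervals, and they gave
counterexamples with $m$ intervals for every $m\ge3$. The revised version of their
paper also characterizes uniqueness for $m=3$, and shows that almost every union of
$m$ intervals is determined.

These uniqueness results need no bound on the number of intervals of the competing
set, because that number can be read off from the Fourier magnitude. Their
stability theorem, on the other hand, takes the number as given, a difference noted
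in \cite[Remark 1.6]{XX}. The number of intervals is encoded in the behavior of
$|\widehat{\one_\Omega}|$ at infinity, whereas an experiment provides finitely many
values at bounded frequencies. It is therefore natural to ask how far the
uniqueness results can be strengthened to finite data.

When phases are available, not knowing the number of intervals costs almost
nothing. If $f$ is the indicator function of $m$ intervals, there is a polynomial
$p$ of degree $2m$ that is positive inside them and negative outside. Then
$\int p\,(f-g)>0$ for every other compactly supported $g$ with values in $[0,1]$.
So the moments of orders $0,\dots,2m$ single out $f$. This is the classical
uniqueness theorem for Markov's moment problem \cite{AK}. We show that its
phaseless analogue holds for $m\le2$, and that for large $m$ any such analogue
needs a number of measurements that is doubly exponential in $m^{1/3}$.

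\subsection{Problem formulation}

As in \cite{XX}, let $\cI_m$ be the class of functions
$\sum_{j=1}^m\one_{[a_j,b_j]}$ with $a_1<b_1<\dots<a_m<b_m$, and let
$\cI=\bigcup_m\cI_m$. We write $\cI_m^0$ and $\cI^0$ for the subclasses with all
endpoints in $(-1,1)$. Through the endpoints, we regard $\cI_m^0$ as an open subset
of $\R^{2m}$. Let $\cG$ be the class of measurable functions $g:\R\to[0,1]$ that
vanish outside $[-1,1]$.

For a function or measure $u$, let $u_-$ be its reflection in the origin, and write
$\ip{u}{\varphi}=\int u\varphi$. The \emph{covariogram} of $g$ is $C_g:=g*g_-$.
With $\widehat g(\omega)=\int g(x)e^{-2\pi\mathrm i\omega x}dx$, we have
$\widehat{C_g}=|\widehat g|^2$. If $f\in\cI_m$, then
\begin{equation}\label{eq:slope}
C_f(t)=\int f-m|t|
\end{equation}
whenever $|t|$ is at most every interval length and every gap length of $f$. In
particular, elements of $\cI$ with different numbers of intervals have different
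Fourier magnitudes.

\begin{defn}\label{def:meas}
\begin{enumerate}[(i)]
\item A \emph{measurement} is a functional
\[
L_\varphi(g):=\ip{C_g}{\varphi}=\iint\varphi(x-y)g(x)g(y)\,dx\,dy,
\]
where $\varphi:\R\to\R$ is even and real-analytic.
\item Let $N(m)$ be the least $K$ for which there are measurements
$L_{\varphi_1},\dots,L_{\varphi_K}$ with the following property: if $f\in\cI_m^0$
and $g\in\cI^0$ have the same $K$ measurements, then $|\widehat f|=|\widehat g|$ on
$\R$. If there is no such $K$, put $N(m)=\infty$.
\end{enumerate}
\end{defn}

The choice $\varphi(x)=\cos(2\pi\omega x)$ gives the sample
$|\widehat g(\omega)|^2$. The choice $\varphi(x)=x^{2j}$ gives a nonzero multiple
of a Taylor coefficient of $|\widehat g|^2$ at the origin. Averages of
$|\widehat g|^2$ over bounded detector pixels are measurements too. In (ii) we ask
only that the measurements determine $|\widehat f|$, so the counterexamples of
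\cite{XX} are not an obstruction.

We consider two problems.

\begin{enumerate}[{\bf Problem 1.}]
\item Is the Fourier magnitude of a given $f\in\cI^0$ determined by finitely many
measurements, with no information on the number of intervals of the competitor?
\item How does $N(m)$ grow? In particular, is it linear in $m$, as it is when
phases are available?
\end{enumerate}

\subsection{Our contribution}

We begin with one and two intervals. Here \cite[Theorem 1.2]{XX} remains true if
the full magnitude is replaced by $2m$ numbers.

\begin{thm}\label{thm:two}
Let $m\in\{1,2\}$ and $f\in\cI_m$. Let $g:\R\to[0,1]$ be measurable and compactly
supported. If
\[
\ip{C_g}{x^{2j}}=\ip{C_f}{x^{2j}},\qquad j=0,\dots,2m-1,
\]
then $g$ agrees almost everywhere with a translate of $f$ or of $f_-$. Moreover,
$N(1)=2$ and $N(2)=4$.
\end{thm}

The next theorem answers Problem 1 affirmatively. Call a sequence
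$\varphi_0=1,\varphi_1,\varphi_2,\dots$ of even real-analytic functions
\emph{complete} if, for every $r$, its span is dense in the even functions of
$C^r[-2,2]$. By the theorems of Weierstrass and Fej\'er, $\varphi_j(x)=x^{2j}$ and
$\varphi_j(x)=\cos(2\pi j\theta x)$ with $0<\theta<1/4$ are complete.

\begin{thm}\label{thm:finite}
Let $(\varphi_j)$ be a complete sequence and let $c>0$. There is an integer $K$,
depending only on $c$ and the sequence, with the following property. Suppose that
all interval lengths and gap lengths of $f\in\cI\cap\cG$ are at least $c$. If
$g\in\cG$ satisfies $L_{\varphi_j}(g)=L_{\varphi_j}(f)$ for $0\le j\le K$, then
$|\widehat g|=|\widehat f|$ on $\R$.
\end{thm}

Our main result concerns Problem 2. It shows that the pattern $N(m)=2m$ breaks down
for large $m$, however the measurements are chosen.

\begin{thm}\label{thm:main}
Let $k\ge2$, $m\ge(11k)^3$ and $K\le2^{2^k}$ be positive integers. For any
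measurements $L_{\varphi_1},\dots,L_{\varphi_K}$, there are a nonempty open set
$U\subset\cI_m^0$ and an integer $m_0$ such that, for every $f\in U$ and every
$m'\ge m_0$, some $g\in\cI_{m'}^0$ satisfies
\[
L_{\varphi_j}(g)=L_{\varphi_j}(f),\qquad j=1,\dots,K.
\]
For $m'\ne m$ we have $|\widehat g|\not\equiv|\widehat f|$. Consequently,
\[
N(m)>2^{2^{\lfloor m^{1/3}/11\rfloor}}\qquad\text{for all } m\ge22^3.
\]
\end{thm}

\begin{rem}
The set $U$ has positive measure. Almost every element of it is determined by its
full Fourier magnitude, by the revised version of \cite{XX}. Thus
Theorem~\ref{thm:main} is also a lower bound for recovering \emph{almost every}
union of $m$ intervals.
\end{rem}

\begin{rem}\label{rem:compare}
Two closely related problems have polynomial answers.

First, suppose that $f$ and $g$ both have at most $m$ intervals. Then $(C_f-C_g)''$
is a combination of at most $8m^2$ point masses. So the $4m^2$ measurements with
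$\varphi=1,x^2,\dots,x^{8m^2-2}$ determine the magnitude. Sontag's theorem on
analytic families \cite{Sontag} even shows that $4m+1$ generic frequencies suffice.

Second, replace intervals by positive point masses, as in the turnpike problem. The
autocorrelation of $m$ such masses has at most $m^2-m+1$ atoms. By integrating the
square of a polynomial that vanishes at these atoms, one sees that $O(m^2)$ moments
determine it among all positive measures. No bound on the number of atoms of the
competitor is needed.

The lower bound thus arises only when intervals are combined with an unrestricted
competitor.
\end{rem}

\begin{rem}
The measurements in Theorem~\ref{thm:main} are fixed before $f$ is chosen, and our
examples contain extremely short intervals. Theorem~\ref{thm:finite} shows that
short intervals or gaps cannot be avoided as $K$ grows along a complete sequence.
Its proof gives no explicit value of $K$. We do not know whether $N(m)$ is finite
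for any $m\ge3$, and we do not claim that the exponent $1/3$ is optimal.
\end{rem}

The idea behind Theorem~\ref{thm:main} is as follows. Start from $f_0\in\cI$, whose
derivative $f_0'$ is an alternating sum of point masses. For any even, finitely
supported measure $\Psi$, the perturbation $\nu=\Psi*f_0'$ leaves
$|\widehat{f_0}|^2$ unchanged to first order. We turn the negative atoms of $\nu$
into short intervals of $f$, and the positive atoms into short intervals of $g$. If
there are at least $K$ positive atoms, their lengths can be adjusted to match $K$
measurements exactly. The main work is to find $f_0$ and $\Psi$ for which $f_0$ has
few intervals and $\nu$ has few negative atoms, while $\nu$ has doubly
exponentially many positive atoms.

\subsection{Related work}

\subsubsection{Recovery with phases}
Markov's moment problem and the exponential transform used in
Section~\ref{sec:two} are treated in \cite{AK}. Courtney \cite{Courtney}, and
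Diederichs, Kolountzakis and Papageorgiou \cite{DKP}, show that the Fourier
coefficients of orders $0,\dots,m$ distinguish unions of at most $m$ arcs of the
circle. Mao \cite{Mao} recovers a binary signal with $2m$ jumps from the same
coefficients by a convex program over $[0,1]$-valued signals.
Theorems~\ref{thm:two} and~\ref{thm:finite} are phaseless statements of this type,
and Theorem~\ref{thm:main} shows that the linear count is lost.

\subsubsection{Sparse phase retrieval from finitely many samples}
Chen, Eldar and Goldsmith \cite{CEG} recover $m$ spikes from $O(m^2)$
low-frequency magnitudes. Beinert and Plonka \cite{BP} use Prony's method to obtain
a count of the same order for spikes and splines. Both works impose nondegeneracy
conditions and work with signals of bounded sparsity. We know of no earlier
superpolynomial lower bound for the problem in Definition~\ref{def:meas}.

\subsubsection{Binary constraints and the covariogram}
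Wong, Lou, Marchesini and Zeng \cite{WLMZ} observed, for discrete signals, that a
$[0,1]$-valued signal with the same full Fourier magnitude as a binary signal is
itself binary. Galerne \cite{Galerne} showed that the behavior of the covariogram
at the origin determines the perimeter of a measurable set. We use both ideas in
Step 1 of Section~\ref{sec:finite}. The doubly exponential growth in
Section~\ref{sec:growth} comes from repeated squaring, a device familiar from the
work of Mayr and Meyer \cite{MM} on commutative semigroups. We use no result from
that paper.

\subsection{Organization of the paper}

Sections~\ref{sec:two} and~\ref{sec:finite} contain the proofs of
Theorems~\ref{thm:two} and~\ref{thm:finite}. Section~\ref{sec:growth} is purely
combinatorial: it constructs the signed measures described above.
Section~\ref{sec:main} converts them into unions of intervals and proves
Theorem~\ref{thm:main}. The last two sections use nothing from
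Sections~\ref{sec:two} and~\ref{sec:finite} except Lemma~\ref{lem:regular}.

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}

We start with a lemma that is used for both lower bounds in this paper. Given $K$
measurements, put $L=(L_{\varphi_1},\dots,L_{\varphi_K})$. This is a smooth map
from $\cI_n^0$ to $\R^K$ for each $n$. We call $g\in\cI_n^0$ \emph{regular} if the
derivative of $L$ at $g$ has rank $K$.

\begin{lem}\label{lem:regular}
If $g\in\cI_n^0$ is regular, then there is an open neighborhood $W$ of $L(g)$ such
that $W\subset L(\cI_{n'}^0)$ for every $n'\ge n$.
\end{lem}

\begin{proof}
By the inverse function theorem, there are $r>0$ and a continuous family
$g_w\in\cI_n^0$ with $L(g_w)=w$, where $w$ ranges over the closed ball $B$ of
radius $2r$ about $L(g)$. Decreasing $r$, we may assume that all $g_w$ vanish on a
fixed open interval $J\subset(-1,1)$. Let $W$ be the open ball of radius $r$ about
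$L(g)$. The case $n'=n$ is clear.

For $n'>n$, let $u$ be the indicator function of $n'-n$ disjoint closed intervals
in $J$. If they are short enough, then $E(w):=L(g_w+u)-w$ has norm at most $r$ on
$B$. For $w_0\in W$, the continuous map $w\mapsto w_0-E(w)$ sends $B$ into itself.
At a fixed point $w$, given by Brouwer's theorem, we have $L(g_w+u)=w_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The case $j=0$ of the hypothesis gives $\int g=\int f>0$. We translate both
functions so that their first moments vanish.

\textbf{Step 1: Associate a positive measure with $g$.}

Put
\[
G(z):=\int\frac{g(x)}{z-x}\,dx,\qquad H(z):=2\tanh\frac{G(z)}2 .
\]
For $\operatorname{Im}z>0$ we have $-\pi<\operatorname{Im}G(z)<0$, because
$0\le g\le1$ and $g$ has compact support. Hence $H$ is holomorphic there, with
$\operatorname{Im}H<0$. Near infinity, $H$ is holomorphic, real on the real axis,
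and of size $O(1/|z|)$. By the Nevanlinna representation,
\[
H(z)=\int\frac{d\mu(x)}{z-x}
\]
for a positive, compactly supported measure $\mu$. This measure determines $G$ near
infinity, hence all moments of $g$, hence $g$. For $f=\sum_j\one_{[a_j,b_j]}$ we
have $e^{G}=\prod_j(z-a_j)/(z-b_j)$. So $H=2(e^G-1)/(e^G+1)$ is rational with at
most $m$ poles, and the measure associated with $f$ has at most $m$ atoms.

\textbf{Step 2: Express the data through the moments of $\mu$.}

Let $s_j=\int x^jg$ and $\mu_j=\int x^jd\mu$, so that $s_1=0$. We have
$G=\sum_js_jz^{-j-1}$ and $H=G-G^3/12+\cdots$, where only odd powers of $G$ occur.
For odd $\ell\ge3$, the coefficient of $z^{-j-1}$ in $G^\ell$ is a sum of products
$s_{i_1}\cdots s_{i_\ell}$ with $i_1+\dots+i_\ell=j+1-\ell$. It follows that
\[
\mu_0=s_0,\qquad\mu_1=0,\qquad\mu_2=s_2-\frac{s_0^3}{12},\qquad\mu_3=s_3,
\]
and that $\mu_4$ and $\mu_6-s_6$ are polynomials in $s_0,s_2,s_4$. The moments of
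$C_g$ of orders $0,2,4,6$ are
\[
s_0^2,\qquad2s_0s_2,\qquad2s_0s_4+6s_2^2,\qquad2s_0s_6+30s_2s_4-20s_3^2 .
\]
Thus the first two determine $\mu_0$ and $\mu_2$. All four determine in addition
$\mu_4$ and
\[
\lambda:=\mu_0\mu_6-10\mu_3^2 .
\]

\textbf{Step 3: Prove uniqueness.}

Let $\mu$ now belong to $f$ and $\mu'$ to $g$. If $\mu_2=0$, which is the case for
$m=1$, then both measures equal $\mu_0\delta_0$ and we are done. Otherwise $m=2$
and $\mu$ has exactly two atoms.

The functions $1$ and $x$ are orthogonal in $L^2(\mu')$. Bessel's inequality,
applied to $x^2$ and to $x^3$, gives
\begin{equation}\label{eq:bessel}
\mu_4\ge\frac{\mu_2^2}{\mu_0}+\frac{(\mu_3')^2}{\mu_2},
\qquad
\lambda+9(\mu_3')^2=\mu_0\mu_6'-(\mu_3')^2\ge\frac{\mu_0\mu_4^2}{\mu_2}.
\end{equation}
For $\mu$ in place of $\mu'$ both are equalities, since $1$ and $x$ span
$L^2(\mu)$. The first inequality therefore gives $(\mu_3')^2\le\mu_3^2$, and the
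second gives $(\mu_3')^2\ge\mu_3^2$.

Reflecting $g$ if necessary, we get $\mu_3'=\mu_3$. The first inequality in
\eqref{eq:bessel} is then an equality. So $\mu'$, like $\mu$, is supported on the
two roots of $x^2-(\mu_3/\mu_2)x-\mu_2/\mu_0$. The two measures have the same
moments of orders $0$ and $1$, so $\mu'=\mu$ and $g=f$ almost everywhere. In
particular, $N(m)\le2m$.

\textbf{Step 4: Prove that $N(m)\ge2m$.}

Take $K\le2m-1$ measurements. Restrict $L$ to the $(2m-1)$-dimensional family of
$f\in\cI_m^0$ with $a_1=0$, and choose a point where the rank of its derivative is
maximal.

If this rank is less than $2m-1$, the constant rank theorem gives infinitely many
members of the family with the same measurements. By Step 3, no three of them have
the same Fourier magnitude. If the rank equals $2m-1$, the chosen point is regular.
By Lemma~\ref{lem:regular}, it shares its measurements with an element of
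$\cI_{m+1}^0$, whose magnitude is different by \eqref{eq:slope}. In both cases the
measurements fail.
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{sec:finite}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Suppose that the theorem is false. Then there are $f_n$ as in the statement and
$g_n\in\cG$ such that
\begin{equation}\label{eq:Delta}
\Delta_n:=C_{g_n}-C_{f_n}\ne0,\qquad\ip{\Delta_n}{\varphi_j}=0\quad(0\le j\le n).
\end{equation}
Since $\varphi_0=1$, we have $\int g_n=\int f_n$. After passing to a subsequence,
all $f_n$ lie in the same $\cI_m$, their endpoints converge to those of some
$f\in\cI_m$, and $g_n$ converges weak-$*$ in $L^\infty$ to some $g\in\cG$. Below,
$n$ is large and $C$ denotes constants independent of $n$.

\textbf{Step 1: Prove that $g\in\cI_m$ and $g_n\to g$ in $L^1$.}

For continuous $\varphi$, the functions $\varphi*g_n$ converge to $\varphi*g$
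uniformly on $[-1,1]$. Hence $L_{\varphi_j}(g)=L_{\varphi_j}(f)$ for all $j$, and
completeness gives $C_g=C_f$. Therefore
\[
\int g=\int f=C_f(0)=C_g(0)=\int g^2 ,
\]
so $g$ is an indicator function. By \eqref{eq:slope},
$\|g-g(\cdot+t)\|_1=2(C_g(0)-C_g(t))=2m|t|$ for small $t$. Thus $g$ has total
variation $2m$, and $g\in\cI_m$ up to a null set. Finally,
$\|g_n-g\|_1=\int(g_n-g)(1-2g)\to0$.

\textbf{Step 2: Approximate $g_n$ by a union of $m$ intervals.}

Let $y_1<\dots<y_{2m}$ be the endpoints of $g$. Choose $\rho>0$ so that $10\rho$ is
less than $c$ and than every $y_{j+1}-y_j$. Put $J_j=[y_j-\rho,y_j+\rho]$. There is
a unique $\tilde g_n\in\cI_m$ whose $j$th endpoint $y_{j,n}$ lies in $J_j$ and for
which $e_n:=g_n-\tilde g_n$ has integral zero over each $J_j$. We have
$y_{j,n}\to y_j$, and $y_{j,n}\in[-1,1]$ because $g_n\in\cG$. Note that $e_n\le0$
where $\tilde g_n=1$, and $e_n\ge0$ elsewhere. Set
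\[
d_n(x):=\min\{\rho,\dist(x,\{y_{1,n},\dots,y_{2m,n}\})\},\qquad
E_n:=\int|e_n|\,d_n .
\]
Then $E_n\to0$. For $u\in C^1[-1,1]$,
\begin{equation}\label{eq:en}
|\ip{e_n}{u}|\le CE_n\|u\|_{C^1}.
\end{equation}
Indeed, on $J_j$ we may subtract the constant $u(y_{j,n})$ and use
$|x-y_{j,n}|\le2d_n(x)$, while outside the $J_j$ we have $d_n\ge\rho/2$.

Write $\Delta_n=B_n+R_n$, where $B_n=C_{\tilde g_n}-C_{f_n}$ and
$R_n=C_{g_n}-C_{\tilde g_n}$. For even $\varphi\in C^2[-2,2]$, applying
\eqref{eq:en} in each variable of the term quadratic in $e_n$ gives
\begin{equation}\label{eq:Rn}
\ip{R_n}{\varphi}=2\ip{e_n}{\varphi*\tilde g_n}+O(E_n^2\|\varphi\|_{C^2}),
\qquad|\ip{R_n}{\varphi}|\le CE_n\|\varphi\|_{C^2}.
\end{equation}

\textbf{Step 3: Control $E_n$ by one test function.}

Let $\chi\ge0$ be smooth and even, supported in $[-\rho,\rho]$, with $\chi(0)>0$
and $\int\chi=1$. Choose $\kappa>0$ such that $\int_0^t\chi\ge\kappa t$ for
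$0\le t\le\rho$. We have
\[
(\chi*\tilde g_n)(x)-\frac12=\pm\int_0^{d_n(x)}\chi ,
\]
with the plus sign where $\tilde g_n(x)=1$ and the minus sign elsewhere. By
\eqref{eq:slope}, on $[-\rho,\rho]$ the function $B_n$ equals the constant
$\int\tilde g_n-\int f_n=-\int e_n$. Together with \eqref{eq:Rn}, this gives
\[
\ip{\Delta_n}{\chi}=2\ip{e_n}{\chi*\tilde g_n-\tfrac12}+O(E_n^2)
\le-2\kappa E_n+O(E_n^2).
\]
Hence
\begin{equation}\label{eq:En}
E_n\le\kappa^{-1}|\ip{\Delta_n}{\chi}|.
\end{equation}

\textbf{Step 4: Control $\Delta_n$ by finitely many test functions.}

The measure $B_n''$ is supported on a set of $r:=8m^2$ points of $[-2,2]$. Given an
even $\varphi\in C^r[-2,2]$, let $\Phi''=\varphi$ with $\Phi(0)=\Phi'(0)=0$. Let
$Q$ be the polynomial of degree less than $r$ that interpolates $\Phi$ at those
points. By Newton's formula, the coefficients of $Q$ are at most
$C\|\varphi\|_{C^r}$, wherever the points lie. Since $B_n$ is even and
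\[
\ip{B_n}{\varphi}=\ip{B_n''}{\Phi}=\ip{B_n''}{Q}=\ip{B_n}{Q''},
\]
we obtain
\begin{equation}\label{eq:Bn}
|\ip{B_n}{\varphi}|\le C\|\varphi\|_{C^r}\sum_{0\le2i<r}|\ip{B_n}{x^{2i}}|.
\end{equation}

Let $\|\Delta_n\|_*$ be the supremum of $|\ip{\Delta_n}{\varphi}|$ over even
$\varphi$ with $\|\varphi\|_{C^r}\le1$. Let $\mathcal U$ be the finite set
consisting of $\chi$ and the $x^{2i}$ with $0\le 2i<r$. Combining \eqref{eq:Rn},
\eqref{eq:En} and \eqref{eq:Bn}, we get
\[
\|\Delta_n\|_*\le C_0\sum_{u\in\mathcal U}|\ip{\Delta_n}{u}|
\]
with $C_0$ independent of $n$. Approximate each $u\in\mathcal U$ in $C^r$, to
within $1/(2C_0|\mathcal U|)$, by a finite combination of the $\varphi_j$. For
large $n$, \eqref{eq:Delta} then yields $\|\Delta_n\|_*\le\frac12\|\Delta_n\|_*$.
As $\Delta_n$ is even, it vanishes, which is a contradiction.
\end{proof}

\section{Signed measures with few negative atoms}\label{sec:growth}

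For $f_0=\sum_j\one_{[a_j,b_j]}$, the distributional derivative is
$f_0'=\sum_j(\delta_{a_j}-\delta_{b_j})$. The goal of this section is the following
result.

\begin{prop}\label{prop:atoms}
For every integer $k\ge2$, there are $f_0\in\cI_n$ and a finitely supported
positive measure $\psi$ with the following properties. Put $\alpha:=\psi*f_0'$ and
$\beta:=\psi*(f_0')_-$.
\begin{enumerate}[(i)]
\item If $q$ is the number of negative atoms of $\alpha$ plus the number of
negative atoms of $\beta$, then $n+q\le(11k)^3$.
\item The measure $\alpha$ has at least $2^{2^k}$ positive atoms.
\end{enumerate}
\end{prop}

\subsection{A growth process}

A \emph{gap} of a discrete set $S\subset\R$ is an open interval between two
consecutive points of $S$.

\begin{defn}\label{def:growth}
A pair $(S,P)$ of finite subsets of $\R$ is \emph{admissible} if $S=-S$, $P=-P$,
every point of $P$ lies in a gap of $S$, and no gap contains two points of $P$.
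Given a finite set $T_0$, define
\[
T_{i+1}:=T_i\cup\{t\in\R:\ t+S\subset T_i+(S\cup P)\},\qquad
T_\infty:=\bigcup_{i\ge0}T_i .
\]
\end{defn}

Each $T_i$ is finite. Since $S$ is finite, $T_\infty$ obeys the rule
\begin{equation}\label{eq:rule}
\text{if for every }s\in S\text{ there is }p\in S\cup P\text{ with }
t+s-p\in T_\infty,\text{ then }t\in T_\infty .
\end{equation}
We will take $S$ as the set of right endpoints of $f_0$ and $P$ as some of its left
endpoints. A new point $t$ can then be added to the support of $\psi$ as soon as
all the negative atoms it creates fall on sites that are already occupied.

\begin{lem}\label{lem:weights}
Let $(S,P)$ be admissible and let $i\ge0$. There are $f_0\in\cI_{|S|}$ and a
positive measure $\psi$ on $T_i$ such that both $\psi*f_0'$ and $\psi*(f_0')_-$ are
nonnegative outside $T_0+S$, and have a positive atom at every point of
$(T_i+S)\setminus(T_0+S)$.
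\end{lem}

\begin{proof}
Enlarge $P$ to a set $P^*$ by adding one point to the left of $S$ and one point in
each gap of $S$ that misses $P$. The points of $P^*$ and $S$ alternate, so they are
the left and right endpoints of some $f_0\in\cI_{|S|}$. Because $S$ and $P$ are
symmetric, each of the measures $f_0'$ and $(f_0')_-$ has mass $-1$ at every point
of $S$, has mass $1$ at every point of $P$, and is nonnegative outside $S$.

List $T_i$ as $t_1,t_2,\dots$, with the points of $T_0$ first, then those of
$T_1\setminus T_0$, and so on. Put $\psi=\sum_\ell2^{-\ell}\delta_{t_\ell}$. Both
convolutions are nonnegative outside $T_i+S$.

Let $x\in(T_i+S)\setminus(T_0+S)$, and let $\ell$ be least with $x\in t_\ell+S$.
Then $t_\ell\notin T_0$, so $x\in t_{\ell'}+(S\cup P)$ for some $\ell'<\ell$. By
minimality of $\ell$, we have $x\in t_{\ell'}+P$. In either convolution, the
positive contribution at $x$ is therefore at least $2^{-\ell'}\ge2^{1-\ell}$. The
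negative contribution comes from finitely many indices $j\ge\ell$, each at most
once. Its size is thus strictly less than $\sum_{j\ge\ell}2^{-j}=2^{1-\ell}$.
\end{proof}

\subsection{An admissible pair with \texorpdfstring{$k$}{k} scales}

Fix $k\ge2$ and set
\[
h_1:=\frac1{8k},\qquad h_{j+1}:=h_j^2\quad(1\le j<k),\qquad D:=3k+1 .
\]
Then $h_{j+1}\le h_j/16$ and $\Z\subset h_1\Z\subset\dots\subset h_k\Z$. Define
\[
F:=\{0\}\cup\{\pm h_j,\pm2h_j:1\le j\le k\},\qquad S:=(\Z+F)\cap[-D,D].
\]
Every $s\in S$ has the form $a+\lambda$ with $a\in\Z$, $|a|\le D$ and
$\lambda\in F$.

\begin{lem}\label{lem:pair}
There is a set $P$ such that $(S,P)$ is admissible and the following hold.
\begin{enumerate}[(a)]
\item For every $\lambda\in F$ and $e\in\{\pm h_1,\dots,\pm h_k\}$, there is an
integer $a'$ with $|a'|\le D$ such that $a'+\lambda+e\in S\cup P$.
\item For $1\le j<k$, the set $P$ contains the four points
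$\pm(D-h_j)\pm4h_{j+1}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\lambda+e\in F$, then (a) holds with $a'=0$. The other sums $\lambda+e$ form a
symmetric set $\Pi$. Its positive elements are
\[
3h_j,\qquad\text{and}\qquad h_j\pm h_i,\quad h_j\pm2h_i,\quad2h_j\pm h_i\quad(i>j).
\]
They are distributed among the gaps of $\Z+F$ as follows.
\begin{itemize}
\item The gap $(h_j,2h_j)$ contains $3(k-j)$ of them.
\item For $j\ge2$, the gap $(2h_j,h_{j-1})$ contains $3(k-j)+3$ of them.
\item The gap $(2h_1,1-2h_1)$ contains the remaining $k$.
\end{itemize}
Each count is at most $3k$. So we can assign to each positive $\xi\in\Pi$ an
integer $a(\xi)\in\{1,\dots,3k\}$ in such a way that elements of the same gap
receive different integers. The points $a(\xi)+\xi$ then lie in distinct gaps of
$S$, all inside $(1,D-2h_1)$.

For $1\le j<k$, we have
\[
D-h_j-4h_{j+1}\in(D-2h_j,D-h_j),\qquad D-h_j+4h_{j+1}\in(D-h_j,D-2h_{j+1}).
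\]
These are distinct gaps of $S$ inside $(D-2h_1,D)$. Let $P$ consist of these
points, the points $a(\xi)+\xi$, and the negatives of all of them.
\end{proof}

We start the growth process from
\[
T_0:=\Z\cap[-R,R],\qquad R:=64k^2 .
\]
The next lemma is the heart of the construction. Property (a) gets the process
started. Property (b) then turns a grid of spacing $h_j$ into one of spacing
$h_j^2$, while shortening it by only one unit at each end.

\begin{lem}\label{lem:growth}
We have $h_k\Z\cap[-D,D]\subset T_\infty$.
\end{lem}

\begin{proof}
For an integer vector $\mathbf n$, let $\|\mathbf n\|$ denote its $\ell^1$ norm.
Put $R_j:=D+k-j$. We prove the following statement for $j=1,\dots,k$:
\begin{equation}\tag{$H_j$}
x+\sum_{j<i\le k}n_ih_i\in T_\infty\quad\text{whenever } x\in h_j\Z,\
|x|\le R_j,\ n_i\in\Z,\ |n_i|\le3 .
\end{equation}
The lemma is $(H_k)$.

\textbf{Step 1: Prove $(H_1)$.}

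We claim that, for $\mathbf n\in\Z^k$,
\begin{equation}\label{eq:start}
t=x+\sum_{i=1}^kn_ih_i\in T_\infty\quad\text{whenever }x\in\Z,\
|x|\le R-2D\|\mathbf n\| .
\end{equation}
We use induction on $\|\mathbf n\|$. For $\mathbf n=0$ we have $t\in T_0$.
Otherwise choose $i$ with $n_i\ne0$ and put $e=\sgn(n_i)h_i$. Given
$s=a+\lambda\in S$, take $p=a'+\lambda+e$ from Lemma~\ref{lem:pair}(a). Then
\[
t+s-p=(x+a-a')+\Big(\sum_{l=1}^kn_lh_l-e\Big).
\]
The norm of the coefficient vector has dropped by $1$, and $|x+a-a'|\le|x|+2D$. So
$t+s-p\in T_\infty$ by induction. Rule \eqref{eq:rule} gives $t\in T_\infty$,
proving \eqref{eq:start}.

Now consider a point as in $(H_1)$. Write its component in $h_1\Z$ as $x_0+n_1h_1$,
where $x_0$ is a nearest integer. Then $|x_0|\le R_1=4k$ and $|n_1|\le4k$, so
$\|\mathbf n\|\le7k$. Since $4k+14kD\le64k^2$, the point lies in $T_\infty$ by
\eqref{eq:start}.

\textbf{Step 2: Enlarge the range of the coefficients in $(H_j)$.}

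Let $1\le j<k$ and assume $(H_j)$. We claim that, for
$\mathbf n=(n_{j+1},\dots,n_k)\in\Z^{k-j}$,
\begin{equation}\label{eq:spread}
t=x+\sum_{l>j}n_lh_l\in T_\infty\quad\text{whenever }x\in h_j\Z,\
\|\mathbf n\|\le\frac1{h_j},\ |x|\le R_j-h_j\|\mathbf n\| .
\end{equation}
Again we use induction on $\|\mathbf n\|$. If all $|n_l|\le3$, then $(H_j)$
applies. Otherwise choose $i\in\{j,\dots,k-1\}$ with $|n_{i+1}|\ge4$.

Let $s\in S$. We can write $s=s'+s''$, where
\[
s'\in h_j\Z,\qquad|s'|\le D,\qquad s''\in\{0\}\cup\{\pm h_l,\pm2h_l:l>j\}.
\]
Indeed, if $s=a+\lambda$ and $\lambda\in h_j\Z$, take $s'=s$, and otherwise take
$s'=a$. Choose $\sigma\in\{1,-1\}$ with $\sigma(x+s')\ge0$. By
Lemma~\ref{lem:pair}(b),
\[
p:=\sigma(D-h_i)+4\sgn(n_{i+1})h_{i+1}\in P .
\]
We have $t+s-p=x'+\sum_{l>j}n_l'h_l$, where
\[
x'=\begin{cases}x+s'-\sigma D+\sigma h_j,&\text{if }i=j,\\
x+s'-\sigma D,&\text{if }i>j,\end{cases}
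\]
and $\mathbf n'$ is obtained from $\mathbf n$ by three changes. The term
$-4\sgn(n_{i+1})h_{i+1}$ lowers the norm by $4$. The term $s''$ raises it by at
most $2$. If $i>j$, the term $\sigma h_i$ raises it by at most $1$. Hence
$\|\mathbf n'\|\le\|\mathbf n\|-1$.

By the choice of $\sigma$,
\[
|x+s'-\sigma D|=\big||x+s'|-D\big|\le\max\{|x|,D\}\le R_j-h_j\|\mathbf n\| ,
\]
where the last inequality uses $R_j-h_j\|\mathbf n\|\ge R_j-1\ge D$. Thus
$x'\in h_j\Z$ and $|x'|\le R_j-h_j\|\mathbf n'\|$. By induction,
$t+s-p\in T_\infty$. As $s$ was arbitrary, \eqref{eq:rule} gives $t\in T_\infty$.
This proves \eqref{eq:spread}.

\textbf{Step 3: Deduce $(H_{j+1})$.}

Let $y\in h_{j+1}\Z$ with $|y|\le R_{j+1}=R_j-1$, and let $|n_l|\le3$ for $l>j+1$.
Write $y=x+n_{j+1}h_{j+1}$, where $x$ is a nearest point of $h_j\Z$. Then
$|x|\le R_j-1$, because $R_j-1$ is an integer. Since $h_{j+1}=h_j^2$, we also have
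$|n_{j+1}|\le1/(2h_j)$. Therefore
\[
\|\mathbf n\|\le\frac1{2h_j}+3k\le\frac1{h_j},\qquad
|x|\le R_j-1\le R_j-h_j\|\mathbf n\| .
\]
So \eqref{eq:spread} applies and gives $(H_{j+1})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:atoms}]
By Lemma~\ref{lem:growth}, some $T_i$ contains $h_k\Z\cap[0,1)$. Take $f_0$ and
$\psi$ from Lemma~\ref{lem:weights}. Then $n=|S|$ and $q\le2|T_0+S|$. Since
$|F|=4k+1$ and $k\ge2$,
\begin{align*}
n+q&\le(4k+1)\big((2D+1)+2(2R+2D+1)\big)\\
&=(4k+1)(256k^2+18k+9)\le\tfrac92k\cdot268k^2\le(11k)^3 .
\end{align*}
This proves (i).

The set $h_k\Z\cap[0,1)$ has $(8k)^{M}$ points, where $M=2^{k-1}\ge2$. It is
contained in $T_i+S$, since $0\in S$. At most $4k+1$ of its points lie in
$T_0+S\subset\Z+F$. Each of the others is a positive atom of $\alpha$. Finally,
\[
(8k)^M-(4k+1)\ge4k^2\cdot4^M-(4k+1)\ge4^M=2^{2^k},
\]
which proves (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

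\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $\varphi_1,\dots,\varphi_K$ are linearly independent, after
discarding redundant measurements. (If all of them are zero, there is nothing to
prove.) Let $f_0\in\cI_n$, $\psi$, $\alpha$, $\beta$ and $q$ be as in
Proposition~\ref{prop:atoms}. Thus $n+q\le m$, and $\alpha$ has at least $K$
positive atoms.

\textbf{Step 1: Choose a location and a scale.}

The Wronskian of linearly independent real-analytic functions is not identically
zero. Choose $c\in(0,1/2)$ at which the Wronskian of $\varphi_1,\dots,\varphi_K$ is
nonzero. By continuity, there is $\varepsilon\in(0,c/2)$ with the following
property: a $K\times K$ matrix is invertible whenever, for all $i$ and $j$, its
$(i,j)$ entry lies in the interval
$\varphi_j^{(i-1)}([c-2\varepsilon,c+2\varepsilon])$.

Dilating $f_0$ and $\psi$ by a common factor dilates $\alpha$ and $\beta$ by the
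same factor. We may therefore assume that $f_0$, $\alpha$ and $\beta$ are supported
in $[-\varepsilon,\varepsilon]$. Put $u_j:=\varphi_j*f_0$. We claim that
\begin{equation}\label{eq:cheb}
\det\big(u_j(x_i)\big)_{i,j=1}^K\ne0\quad\text{for any distinct }
x_1,\dots,x_K\in[c-\varepsilon,c+\varepsilon].
\end{equation}
Suppose that $u=\sum_j\gamma_ju_j$ vanishes at all the $x_i$. By Rolle's theorem,
there are $\xi_1,\dots,\xi_K\in[c-\varepsilon,c+\varepsilon]$ with
$u^{(i-1)}(\xi_i)=0$. The number $u_j^{(i-1)}(\xi_i)/\int f_0$ is an average of
$\varphi_j^{(i-1)}$ over a subset of $[c-2\varepsilon,c+2\varepsilon]$. So the
matrix of these numbers is invertible, and all $\gamma_j$ vanish. This proves
\eqref{eq:cheb}.

\textbf{Step 2: Construct an ambiguity to first order.}

Define
\[
\nu:=\delta_c*\alpha+\delta_{-c}*\beta_-=\Psi*f_0',\qquad
\Psi:=\delta_c*\psi+\delta_{-c}*\psi_- .
\]
The measure $\Psi$ is even, and $f_0'*(f_0)_-=(C_{f_0})'$ is odd. Hence
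$\nu*(f_0)_-=\Psi*(C_{f_0})'$ is odd. Since each $\varphi_j$ is even,
\begin{equation}\label{eq:first}
\int u_j\,d\nu=\ip{\nu*(f_0)_-}{\varphi_j}=0,\qquad j=1,\dots,K .
\end{equation}

The two summands of $\nu$ are supported within distance $\varepsilon$ of $c$ and of
$-c$, respectively. These two regions lie in $(-1,1)$, and are disjoint from each
other and from the support of $f_0$. Write
\[
\nu=\sum_{x\in X}v_x\delta_x-\sum_{y\in Y}w_y\delta_y ,
\]
where $X$ and $Y$ are disjoint and all $v_x$ and $w_y$ are positive. Then $|Y|=q$,
and at least $K$ points of $X$ lie in $[c-\varepsilon,c+\varepsilon]$.

\textbf{Step 3: Make the ambiguity exact.}

For $Z=X$ or $Z=Y$, and $\ell\in\R^Z$, define $\Lambda^Z(\ell)\in\R^K$ by
\[
\Lambda^Z_j(\ell):=2\sum_{z\in Z}\int_z^{z+\ell_z}u_j(t)\,dt
+\sum_{z,z'\in Z}\int_z^{z+\ell_z}\!\!\int_{z'}^{z'+\ell_{z'}}
\varphi_j(t-t')\,dt'\,dt .
\]
This map is smooth and vanishes at $\ell=0$. When all $\ell_z$ are small and
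positive,
\[
L\Big(f_0+\sum_{z\in Z}\one_{[z,z+\ell_z]}\Big)=L(f_0)+\Lambda^Z(\ell).
\]
For $\eta\ne0$ and $b\in\R^X$, put
\[
\Phi(\eta,b):=\eta^{-1}\big(\Lambda^X(\eta b)-\Lambda^Y(\eta w)\big).
\]
This extends smoothly to $\eta=0$, with
\[
\Phi_j(0,b)=2\sum_{x\in X}b_xu_j(x)-2\sum_{y\in Y}w_yu_j(y).
\]
By \eqref{eq:first}, $\Phi(0,v)=0$. By \eqref{eq:cheb}, $\partial_b\Phi(0,v)$ has
rank $K$. The implicit function theorem gives a continuous curve $b(\eta)$ with
$b(0)=v$ and $\Phi(\eta,b(\eta))=0$.

Fix a small $\eta>0$. All $b_x(\eta)$ are then positive, and the functions
\[
f_*:=f_0+\sum_{y\in Y}\one_{[y,\,y+\eta w_y]}\in\cI^0_{n+q},\qquad
g_*:=f_0+\sum_{x\in X}\one_{[x,\,x+\eta b_x(\eta)]}\in\cI^0_{n+|X|}
\]
satisfy $L(f_*)=L(g_*)$. The derivative of $\Lambda^X$ at $\eta b(\eta)$ equals
$\partial_b\Phi(\eta,b(\eta))$, which still has rank $K$. So $g_*$ is regular.

\textbf{Step 4: Pass to an open set.}

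Apply Lemma~\ref{lem:regular} to $g_*$, and let $W$ be the resulting neighborhood
of $L(g_*)=L(f_*)$. Put
\[
m_0:=n+|X|,\qquad U:=\{f\in\cI_m^0:\ L(f)\in W\}.
\]
The set $U$ is open. It is nonempty, because it contains $f_*$ with $m-n-q$
sufficiently short intervals added. For $f\in U$ and $m'\ge m_0$,
Lemma~\ref{lem:regular} provides $g\in\cI_{m'}^0$ with $L(g)=L(f)$. If $m'\ne m$,
then $|\widehat g|\not\equiv|\widehat f|$ by \eqref{eq:slope}.

Thus $N(m)>2^{2^k}$. For $m\ge22^3$, we may take $k=\lfloor m^{1/3}/11\rfloor$,
which completes the proof.
\end{proof}

\end{document}
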